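# A Short Proof of the Coverage Bound for Parallel Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Lou, Wei and Wu construct a $t$-based confidence interval from $K$ independent runs of a stochastic algorithm. Their main theorem states that if each run is within $L^2$ distance $\delta$ of a Gaussian vector, then the coverage error is $O(\delta^{1/4})$. We give an elementary half-page proof, which yields the stronger bound $O(\delta^{2/3})$ with an explicit constant. The new exponent is optimal for $K=2$. We also give a direct proof of their Gaussian approximation for averaged stochastic gradient descent, without citing any central limit or strong approximation theorem.

## 1 Introduction

Let a parameter $x^*\in\mathbb R^d$ be defined by
$$x^*=\arg\min_{x\in\mathbb R^d}F(x),\qquad F(x)=\mathbb E_{\xi\sim\Pi}f(x,\xi).$$
When data arrive as a stream, $x^*$ is commonly estimated by a recursive method such as averaged stochastic gradient descent (ASGD). To quantify the uncertainty, Zhu, Lou, Wei and Wu [15] run the algorithm a few times independently and form a Student interval $\widehat{\mathrm{CI}}$ for $\upsilon^\top x^*$, where $\upsilon\in\mathbb R^d$ is given.

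At a confidence level $1-\alpha$ close to one, the relevant measure of accuracy is the relative error
$$\Delta_\alpha=\left|\frac{\mathbb P(\upsilon^\top x^*\notin\widehat{\mathrm{CI}})}{\alpha}-1\right|.$$
The main result of [15], their Theorem 2, bounds the Kolmogorov distance between the $t$-statistic and Student's law by $O(\delta^{1/4})$. Here $\delta$ is the Gaussian approximation error of one run. It follows that $\Delta_\alpha=O(\delta^{1/4}/\alpha)$. The goal of this paper is a simple proof of that theorem.

### 1.1 Background: existing coverage bounds

There are three routes to a bound of this kind. We know of no written proof of the theorem other than the first, but the other two can be adapted to give one.

- **Comparing ratios.** The proof in [15] shows that the statistic $\widehat S/\widehat R$ is close to its Gaussian counterpart $S/R$. Both denominators can be small, so it needs a tail bound for $1/\widehat R-1/R$ and balances five thresholds.
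- **Convex sets.** The event that a $t$-statistic exceeds a given value corresponds to a convex cone in $\mathbb R^K$, or to the complement of one. Zhai's comparison of the convex and Wasserstein distances [14, Proposition 1.4] then gives $O(K^{1/2}\delta^{2/3})$. The geometric work is done by a theorem on the Gaussian surface area of convex sets [2].
- **Transferring an approximation of the distribution function.** He and Lam [9] obtain coverage errors for batching from Edgeworth expansions. Lam and Liu [10] obtain them for the cheap bootstrap from Berry–Esseen hypotheses. In that spirit, one could convert the $L^2$ hypothesis into a Kolmogorov bound, examine the coordinate sections of the cone, and replace the runs by Gaussians one at a time. This gives $O(K\delta^{2/3})$.

For ASGD, the hypothesis on a single run is supplied by Theorem 1 of [15]. Its proof invokes a coupling theorem of Mies and Steland [11], which rests on the martingale embedding of Eldan, Mikulincer and Zhai [4].

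### 1.2 Contribution

- **A one-step proof of the main theorem.** The inequality $S/R>z$ depends only on the sign of $S-zR$. After normalization, this difference is a $1$-Lipschitz function of the sample, and its density under the Gaussian law is at most $2$, whatever $z$ is. One application of Markov's inequality finishes the proof. No reciprocals, convexity or replacement scheme are needed. The complete argument is Appendix A.2, which is independent of Appendix A.1.
- **A stronger conclusion.** The resulting bound is $O(K^{1/3}\delta^{2/3})$. The relative error therefore vanishes for $\alpha\gg\delta^{2/3}$, rather than only for $\alpha\gg\delta^{1/4}$.
- **A direct treatment of ASGD.** So that the application to ASGD does not depend on [15] either, we reprove their Theorem 1, without its logarithmic factor. The only non-elementary input is the standard bound on Wasserstein distance by the length of a path.

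## 2 Inference with parallel runs

Throughout, $|\cdot|$ is the Euclidean or operator norm and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The Wasserstein distance $\mathcal W_2(X,Y)$ is the minimum of $\|X-Y\|_2$ over all couplings of the two laws.

### 2.1 Parallel computing

A total of $N=nK$ observations is divided among $K\ge2$ independent runs of one algorithm. After $n$ steps the runs return $\widehat x_n^{(1)},\dots,\widehat x_n^{(K)}$. Set
$$\bar x_{K,n}=\frac1K\sum_{k=1}^K\widehat x_n^{(k)},\qquad 
\widehat\sigma_\upsilon^2=\frac1{K-1}\sum_{k=1}^K\big(\upsilon^\top\widehat x_n^{(k)}-\upsilon^\top\bar x_{K,n}\big)^2 .$$

### 2.2 Asymptotic $t$-distribution

Let $T_{K-1}$ have Student's law with $K-1$ degrees of freedom, and let $t_{1-\alpha/2,K-1}$ be its $(1-\alpha/2)$-quantile. The statistic and the interval of [15] are
$$\widehat t_\upsilon=\frac{\sqrt K\,\upsilon^\top(\bar x_{K,n}-x^*)}{\widehat\sigma_\upsilon},\qquad
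\widehat{\mathrm{CI}}=\Big[\upsilon^\top\bar x_{K,n}\pm t_{1-\alpha/2,K-1}\,\widehat\sigma_\upsilon/\sqrt K\Big].$$
If $\widehat\sigma_\upsilon=0$, we set $\widehat t_\upsilon$ equal to $+\infty$, $0$ or $-\infty$ according to the sign of the numerator. The interval then misses $\upsilon^\top x^*$ exactly when $|\widehat t_\upsilon|>t_{1-\alpha/2,K-1}$.

## 3 Theoretical guarantee

We treat ASGD first and then a general algorithm. Assumptions and theorems are numbered as in [15].

### 3.1 Convergence characterization for ASGD

Let $\xi_1,\xi_2,\dots$ be i.i.d. with law $\Pi$. From a fixed starting point $x_0$, define
$$x_i=x_{i-1}-\eta_i\nabla f(x_{i-1},\xi_i),\qquad \eta_i=\eta i^{-\beta},\qquad \bar x_n=\frac1n\sum_{i=1}^nx_i,$$
where $\eta>0$ and $\beta\in(1/2,1)$. Write $A=\nabla^2F(x^*)$, and let $\Delta(x,\xi)=\nabla F(x)-\nabla f(x,\xi)$ be the mean-zero gradient noise. The following conditions are required for all $x,x'$.

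**Assumption 1.** For some $\tau,L>0$,
$$(x-x')^\top(\nabla F(x)-\nabla F(x'))\ge\tau|x-x'|^2,\qquad|\nabla F(x)-\nabla F(x')|\le L|x-x'|.$$

**Assumption 2.** For some $q>4$ and $\gamma>0$,
$$\|\Delta(x^*,\xi)\|_q<\infty,\qquad\|\Delta(x,\xi)-\Delta(x',\xi)\|_q\le\gamma|x-x'|.$$

**Assumption 3.** For some $\mathcal L>0$, $\;|\nabla F(x)-A(x-x^*)|\le\mathcal L|x-x^*|^2$.

Define
$$P_k^i=\prod_{l=k+1}^i(I-\eta_lA),\qquad U_k=\eta_k\sum_{i=k}^nP_k^i,\qquad M_n=\frac1{\sqrt n}\sum_{k=1}^nU_k\Delta(x^*,\xi_k),$$
and let $\Gamma_n=\operatorname{Cov}(M_n)$.

**Theorem 1.** *Under Assumptions 1–3,*
$$\mathbb E|\sqrt n(\bar x_n-x^*)-M_n|^2\lesssim\max\Big(n^{1-2\beta},\frac{|x_0-x^*|^2}{n}\Big).\tag{1}$$
*Moreover, $M_n$ can be coupled with $Z_n\sim\mathcal N(0,\Gamma_n)$ so that*
$$\mathbb E|M_n-Z_n|^2\lesssim n^{2/q-1}.\tag{2}$$
*The implied constants do not depend on $n$ or $x_0$.*

**Remark 1.** In [15], the bound (2) has an extra factor $\log n$. That factor can also be removed by citing the recent result of Fang, Su, Wang and Wang [7, Corollary 2.1]. Lemma 1 in Appendix A.1 is a version of their result with worse dependence on $d$ and a much shorter proof.

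### 3.2 Main results

The algorithm is now arbitrary. We absorb the implied constant of [15, Assumption 4] into $\delta(n)$.

**Assumption 4.** There are covariance matrices $\Sigma_n$ and positive numbers $\delta(n)\to0$ such that each run can be coupled with a vector $Z_{n,k}\sim\mathcal N(0,\Sigma_n)$ satisfying
$$\|\sqrt n(\widehat x_n^{(k)}-x^*)-Z_{n,k}\|_2\le\delta(n).$$

By Theorem 1, ASGD satisfies this assumption with $\Sigma_n=\Gamma_n$ and
$$\delta(n)\asymp\max\big(n^{1/2-\beta},\,|x_0-x^*|\,n^{-1/2},\,n^{1/q-1/2}\big).$$

**Theorem 2.** *Suppose that Assumption 4 holds and that $\sigma_n^2=\upsilon^\top\Sigma_n\upsilon>0$. Put*
$$\epsilon_n=\big(K|\upsilon|^2\delta(n)^2/\sigma_n^2\big)^{1/3}.$$
*Then*
$$\sup_{z\in\mathbb R}\big|\mathbb P(\widehat t_\upsilon\ge z)-\mathbb P(T_{K-1}\ge z)\big|\le5\epsilon_n,\tag{3}$$
*and for every $\alpha\in(0,1)$,*
$$\left|\frac{\mathbb P(|\widehat t_\upsilon|\ge t_{1-\alpha/2,K-1})}{\alpha}-1\right|\le\frac{10\epsilon_n}{\alpha},\qquad\Delta_\alpha\le\frac{10\epsilon_n}\alpha.\tag{4}$$
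*In particular, let $K$ and $\upsilon$ be fixed and let $\sigma_n$ be bounded away from zero. Then $\epsilon_n\lesssim\delta(N/K)^{2/3}$, and*
$$\sup_{\alpha(N)\le\alpha<1}\Delta_\alpha\to0\qquad\text{whenever }\alpha(N)\gg\delta(N/K)^{2/3}.$$

Since $\delta^{2/3}\le\delta^{1/4}$ for $\delta\le1$, this contains every assertion of [15, Theorem 2].

**Remark 2 (Nondegeneracy).** A lower bound on $\sigma_n$ is not stated in [15, Theorem 2], but its proof uses one in the estimate $\mathbb P(R<y)\lesssim y$. The theorem is false without it. Take $d=\upsilon=1$ and independent standard normal variables $G_k$, and let
$$\sqrt n(\widehat x_n^{(k)}-x^*)=\delta(n)(1+G_k),\qquad Z_{n,k}=\delta(n)G_k.$$
Assumption 4 holds, yet $\mathbb P(\widehat t_\upsilon\ge0)=\Phi(\sqrt K)\ne1/2$ for every $n$, where $\Phi$ is the standard normal distribution function.

**Remark 3 (The exponent is sharp for $K=2$).** Take $d=\upsilon=\Sigma_n=1$ and $h=\delta(n)^{2/3}\le1$. Let $X_k=\sqrt n(\widehat x_n^{(k)}-x^*)$ equal $|G_k|$ if $|G_k|<h$, and $G_k$ otherwise. Then
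$$\mathbb E(X_k-G_k)^2\le\frac{4h^3}{3\sqrt{2\pi}}\le\delta(n)^2 .$$
Here $\widehat t_\upsilon=(X_1+X_2)/|X_1-X_2|$, so almost surely $\widehat t_\upsilon\ge1$ if and only if $\min(X_1,X_2)\ge0$. Hence
$$\mathbb P(\widehat t_\upsilon\ge1)-\mathbb P(T_1\ge1)=\Phi(h)^2-\tfrac14\ge\Phi(h)-\tfrac12\ge\tfrac15\,\delta(n)^{2/3}.$$

## 4 Discussion

A small denominator makes the value of a $t$-statistic unstable. Coverage, however, depends only on which side of a threshold the statistic falls, and this is the sign of a Lipschitz function. Working with that sign both shortens the proof and improves the exponent from $1/4$ to $2/3$. We do not claim that $2/3$ is optimal for $K\ge3$, or that the factor $1/\alpha$ in (4) is optimal.

## Appendix A. Proof

### A.1 Proof of Theorem 1

We use the Benamou–Brenier inequality [1, Theorem 8.3.1]. Let $(\mu_t)_{0\le t\le1}$ be a $\mathcal W_2$-continuous curve of laws on $\mathbb R^d$ with finite second moments. Suppose that $\partial_t\mu_t+\operatorname{div}(v_t\mu_t)=0$ in the sense of distributions, for a Borel field $v$ with $\int_0^1\|v_t\|_{L^2(\mu_t)}dt<\infty$. Then $\mathcal W_2(\mu_0,\mu_1)$ is at most this integral.

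Now let $Y_t$ be a random $C^1$ path with $|Y_0|$ and $\sup_t|\dot Y_t|$ in $L^2$. By the chain rule, its laws solve the equation with $v_t(y)=\mathbb E[\dot Y_t\mid Y_t=y]$. Therefore
$$\mathcal W_2(Y_0,Y_1)\le\int_0^1\big\|\mathbb E[\dot Y_t\mid Y_t]\big\|_2\,dt.\tag{5}$$

**Lemma 1.** *Let $X_1,\dots,X_n$ be independent centered vectors in $\mathbb R^d$ with $|X_k|\le b$, where $b>0$. Let $W=\sum_kX_k$, $V=\operatorname{Cov}(W)$ and $Z\sim\mathcal N(0,V)$. Then $\mathcal W_2(W,Z)\le7db$.*

Combining (5) with resampling is the method of Bonis [3]; see also [5, 7]. We keep his Hermite series in closed form and add a fixed isotropic Gaussian. A similar regularization appears in [6].

*Proof.* Let $X_k'$ be independent copies of the $X_k$, and put $D_k=X_k'-X_k$ and $B=2b$. Each $D_k$ is symmetric, $|D_k|\le B$, and $\sum_k\mathbb ED_kD_k^\top=2V$. Take $G\sim\mathcal N(0,I)$ independent of all these, and define
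$$Q_t=B^2I+(1-t^2)V,\qquad Y_t=tW+Q_t^{1/2}G,\qquad\text{so that}\qquad\dot Y_t=W-tVQ_t^{-1/2}G.$$
Both $\mathcal W_2(Y_1,W)$ and $\mathcal W_2(Y_0,Z)$ are at most $B\sqrt d$. It remains to bound (5).

Fix $t\in(0,1)$ and set
$$h_k=tQ_t^{-1/2}D_k,\qquad\Lambda_k=\exp(h_k^\top G-|h_k|^2/2),\qquad J=\sum_kD_k(\Lambda_k-1).$$
Note that $|h_k|\le1$. For bounded measurable $\varphi$,
$$\mathbb E[X_k\varphi(Y_t)]=-\mathbb E[D_k\varphi(Y_t)]=\mathbb E[D_k\varphi(Y_t+tD_k)]=\mathbb E[D_k\Lambda_k\varphi(Y_t)].$$
The first equality uses $\mathbb EX_k'=0$, the second swaps $X_k$ with $X_k'$, and the third shifts $G$ by $h_k$. Thus $\mathbb E[J\mid Y_t]=2\,\mathbb E[W\mid Y_t]$. Also $\sum_k\mathbb E[D_kh_k^\top G\mid G]=2tVQ_t^{-1/2}G$. By Jensen's inequality and the triangle inequality,
$$2\big\|\mathbb E[\dot Y_t\mid Y_t]\big\|_2\le\big\|J-\mathbb E[J\mid G]\big\|_2+\sum_k\big\|\mathbb E[D_k(\Lambda_k-1-h_k^\top G)\mid G]\big\|_2.\tag{6}$$

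Given $G$, the summands of $J$ are independent. Moreover $\mathbb E[(\Lambda_k-1)^2\mid D_k]=e^{|h_k|^2}-1\le2|h_k|^2$. So the square of the first term in (6) is at most
$$2B^2\sum_k\mathbb E|h_k|^2=4B^2t^2\operatorname{tr}(VQ_t^{-1})\le\frac{4B^2d\,t^2}{1-t^2}.$$

In the second term, the symmetry of $D_k$ lets us replace $\Lambda_k-1-h_k^\top G$ by its odd part in $h_k$, namely
$$e^{-|h_k|^2/2}\sinh(h_k^\top G)-h_k^\top G .$$
For $\zeta\sim\mathcal N(0,s)$ we have $\mathbb E\sinh^2\zeta=e^s\sinh s$ and $\mathbb E\,\zeta\sinh\zeta=se^{s/2}$. Given $D_k$, the odd part therefore has second moment $\sinh(|h_k|^2)-|h_k|^2\le|h_k|^6/4$.

Hölder's inequality in an eigenbasis of $Q_t$ gives $|Q_t^{-1/2}D_k|^3\le|D_k|\,D_k^\top Q_t^{-3/2}D_k$. By Minkowski's integral inequality, the second term in (6) is thus at most
$$\frac B2\sum_k\mathbb E|h_k|^3\le B^2t\operatorname{tr}(VQ_t^{-3/2})=B^2\,\partial_t\operatorname{tr}Q_t^{-1/2}.$$

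Integrate (6) over $t$, using $\operatorname{tr}Q_1^{-1/2}=d/B$. This gives $\mathcal W_2(Y_0,Y_1)\le B\sqrt d+Bd/2$. Hence $\mathcal W_2(W,Z)\le3B\sqrt d+Bd/2\le7db$. ∎

*Proof of Theorem 1.* Translate so that $x^*=0$. Step 2 is a moment recursion of the type in [12], and Step 3 uses the decomposition of [13].

**Step 1: Bound the weights.** Let $w_{ki}=\exp(-\tau\sum_{l=k+1}^i\eta_l)$. For $k,j\ge1$,
$$\sum_{l=k+1}^{k+j}\eta_l\ge j\eta_{k+j}\ge\tfrac12\min(j\eta_k,\eta j^{1-\beta}).$$
Summing the resulting bounds over $j$ gives
$$\sum_{i\ge k}w_{ki}\lesssim1/\eta_k\quad(k\ge1),\qquad\sum_{i\ge0}w_{0i}\lesssim1.\tag{7}$$
Assumption 1 gives $|I-\eta_lA|^2\le1-2\tau\eta_l+L^2\eta_l^2$. Since $\sum_l\eta_l^2<\infty$, we get $|P_k^i|\lesssim w_{ki}$. Hence $|U_k|\lesssim1$ and $\sum_i|P_0^i|\lesssim1$.

**Step 2: Bound $\|x_i\|_4$.** Write $x_i=u+v$, where $u=x_{i-1}-\eta_i\nabla F(x_{i-1})$ and $v=\eta_i\Delta(x_{i-1},\xi_i)$. We have
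$$|u+v|^4\le|u|^4+4|u|^2u^\top v+8|u|^2|v|^2+3|v|^4$$
and $\mathbb E[v\mid x_{i-1}]=0$. By the Cauchy–Schwarz inequality and Assumptions 1 and 2,
$$\|x_i\|_4^2\le\|u\|_4^2+4\|v\|_4^2\le(1-2\tau\eta_i+C\eta_i^2)\|x_{i-1}\|_4^2+C\eta_i^2 .$$
Iteration gives $\|x_i\|_4^2\lesssim a_i^2+b_i$, where $a_i=w_{0i}|x_0|$ and $b_i=\sum_{k=1}^iw_{ki}\eta_k^2$. By (7),
$$\sum_{i=0}^na_i\lesssim|x_0|,\qquad\sum_{i=0}^nb_i\lesssim\sum_{k=1}^n\eta_k\lesssim n^{1-\beta}.$$

**Step 3: Linearize.** Put $m_k=\Delta(x_{k-1},\xi_k)-\Delta(0,\xi_k)$ and $r_k=Ax_{k-1}-\nabla F(x_{k-1})$. Then
$$x_k=(I-\eta_kA)x_{k-1}+\eta_k\big(\Delta(0,\xi_k)+m_k+r_k\big).$$
Solving this recursion and summing gives
$$n\bar x_n-\sqrt nM_n=\sum_{i=1}^nP_0^ix_0+\sum_{k=1}^nU_km_k+\sum_{k=1}^nU_kr_k .$$
The first sum is $O(|x_0|)$. The $m_k$ are martingale differences with $\|m_k\|_2\le\gamma\|x_{k-1}\|_2$, so the second sum has squared $L^2$ norm $O(|x_0|^2+n^{1-\beta})$. For the third, Assumptions 1 and 3 give
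$$\|r_{i+1}\|_2\lesssim\min(\|x_i\|_4,\|x_i\|_4^2)\lesssim a_i+b_i .$$
Here we use the first entry of the minimum if $a_i^2\ge b_i$, and the second otherwise. Altogether $\|n\bar x_n-\sqrt nM_n\|_2\lesssim|x_0|+n^{1-\beta}$, which is (1).

**Step 4: Couple.** Let $X_k=U_k\Delta(0,\xi_k)$, so that $\mathbb E|X_k|^q\lesssim1$ and $W=\sum_kX_k=\sqrt nM_n$. Put $b=n^{1/q}$, and let $\widetilde W$ be the sum of the centered versions of $X_k\mathbf 1\{|X_k|\le b\}$. Then
$$\|W-\widetilde W\|_2^2\le\sum_k\mathbb E\big[|X_k|^2\mathbf 1\{|X_k|>b\}\big]\lesssim nb^{2-q}=b^2.$$
Let $(Z,\widetilde Z)$ be centered Gaussian with the covariance of $(W,\widetilde W)$, so that $\|Z-\widetilde Z\|_2=\|W-\widetilde W\|_2$. Lemma 1 gives $\mathcal W_2(\widetilde W,\widetilde Z)\le14db$. By the triangle inequality $\mathcal W_2(W,Z)\lesssim b$, and dividing by $\sqrt n$ proves (2). ∎

### A.2 Proof of Theorem 2

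Two classical devices are used. One is clearing the denominator of a ratio, as in Fieller [8]. The other is combining a coupling with a density bound, as in [5, Section 2.2] and [14].

*Proof.* The runs are independent, so we may realize the $K$ couplings of Assumption 4 independently. Define $X,G\in\mathbb R^K$ by
$$X_k=\sqrt n\,\upsilon^\top(\widehat x_n^{(k)}-x^*)/\sigma_n,\qquad G_k=\upsilon^\top Z_{n,k}/\sigma_n .$$
Then $G\sim\mathcal N(0,I_K)$ and $\mathbb E|X-G|^2\le\epsilon_n^3$.

For $y\in\mathbb R^K$ with coordinate mean $\bar y$, let $S(y)=\sqrt K\,\bar y$ and $R(y)=|y-\bar y\mathbf 1|$. Thus $S(y)^2+R(y)^2=|y|^2$, and
$$\widehat t_\upsilon=\sqrt{K-1}\,\frac{S(X)}{R(X)},\qquad T:=\sqrt{K-1}\,\frac{S(G)}{R(G)}\overset{\mathcal D}=T_{K-1}.$$
Fix $z$, write $z=\sqrt{K-1}\tan\theta$ with $|\theta|<\pi/2$, and put
$$g(y)=S(y)\cos\theta-R(y)\sin\theta .$$
If $g(X)>0$ then $\widehat t_\upsilon>z$, and if $g(X)<0$ then $\widehat t_\upsilon<z$. This remains true when $R(X)=0$. The same relation holds between $g(G)$ and $T$.

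**Step 1: Bound $|g(X)-g(G)|$.** By the triangle and Cauchy–Schwarz inequalities,
$$|g(X)-g(G)|\le|S(X-G)|\cos\theta+R(X-G)\,|\sin\theta|\le|X-G|.$$

**Step 2: Bound the density of $g(G)$.** The variables $S(G)\sim\mathcal N(0,1)$ and $R(G)\sim\chi_{K-1}$ are independent, and both have densities at most $\sqrt2$. One of $\cos\theta$ and $|\sin\theta|$ is at least $1/\sqrt2$. Adding an independent variable cannot increase the supremum of a density, so $g(G)$ has density at most $2$.

**Step 3: Compare signs.** Consider the event
$$E=\{|g(G)|\le\epsilon_n\}\cup\{|X-G|>\epsilon_n\}.$$
By Step 2 and Markov's inequality, $\mathbb P(E)\le4\epsilon_n+\epsilon_n^3/\epsilon_n^2=5\epsilon_n$. Outside $E$, Step 1 shows that $g(X)$ and $g(G)$ are nonzero and have the same sign, so $\widehat t_\upsilon$ and $T$ lie strictly on the same side of $z$. This proves (3), and also (3) with $>$ in place of $\ge$. Applying these bounds at $z=\pm t_{1-\alpha/2,K-1}$ and dividing by $\alpha$ gives (4). The last assertion follows from (4). ∎

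For fixed $K$, Step 2 needs only that the $\chi_{K-1}$ density $p(r)\propto r^{K-2}e^{-r^2/2}$ is bounded. To check the numerical value $\sqrt2$, note that $(\log p)'$ vanishes at the mode $r_0=\sqrt{K-2}$ and that $(\log p)''\ge-2$ beyond it. Hence $1\ge p(r_0)\int_0^\infty e^{-s^2}ds$, so $p\le2/\sqrt\pi<\sqrt2$.
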